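# MULTISCALE MARKOV DECISION PROCESSES: AN ALGORITHM WHOSE COST IS GOVERNED BY THE ENTRYWISE CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separation of timescales makes the effective horizon $H$ of a discounted Markov decision process large, and this slows value iteration. It need not make the solution sensitive to relative errors in the transition rates. Let $\kappa$ be one plus this sensitivity, maximized over deterministic stationary policies and nonnegative costs. We show that every finite discounted model of size $M$, with values scaled to $[0,1]$, can be solved to accuracy $\delta$ in $M\kappa^2(MH)^{o(1)}\log(1/\delta)$ expected arithmetic operations. The algorithm is given neither $\kappa$ nor a partition of the states. We always have $\kappa^2=O(H)$. We also have $\kappa=O(\nu)$ if every such policy visits at most $\nu$ distinct states in expectation within the discounted lifetime, however often it returns to them. For singularly perturbed models, the work is almost linear in $M$ when $H$ is polynomial in $M$, the slow rates are bounded relative to the discount rate, and the fast dynamics of each policy are deterministic, confined to sets of bounded size, or rapidly mixing within blocks. These sets and blocks may depend on the policy.

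**Key words.** Markov decision processes, weak and strong interactions, entrywise perturbation theory, network flows, computational complexity

**AMS subject classifications.** 90C40, 49L20, 68Q25

## 1. Introduction.

Markov models with strong and weak interactions have been studied through aggregation since the work of Simon and Ando [16]. The monograph [18] develops the asymptotic theory for controlled chains with generator $\hat Q/\epsilon+W$. Ho and Parpas [10] asked what this theory gains computationally. They found that the main gain is in conditioning: value iteration on the original model has a contraction modulus $\alpha$ that tends to one with the separation of scales, whereas the aggregate model does not involve $\epsilon$. They noted that there is no accepted definition of conditioning for a Markov decision process (MDP), and they measured it by $\alpha$, or equivalently by the horizon $H=1/(1-\alpha)$.

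A different measure is familiar for uncontrolled chains. Stationary distributions are insensitive to small *relative* errors in the transition rates, however widely the rates are spread [15], and they can be computed with matching accuracy [8]. Values of MDPs and stochastic games have the same stability [17]. These results concern accuracy. We show that entrywise sensitivity also bounds the work needed to find an optimal control.

Section 3 defines an entrywise condition number $\kappa$ as a maximum over deterministic stationary policies. Our main result, Theorem 5.4, is that a finite discounted MDP of size $M$, with values in $[0,1]$, can be solved to accuracy $\delta$ in

$$M\kappa^2(MH)^{o(1)}\log(1/\delta) \tag{1.1}$$

expected arithmetic operations. Since $\kappa^2=O(H)$, this never exceeds the bound for value iteration by more than a subpolynomial factor. It can be far smaller. The horizon counts every jump of the process, while $\kappa$ is bounded in terms of the number of *distinct* states visited. Deterministic motion contributes only a constant to $\kappa$.

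Suppose, for example, that the slow rates are bounded relative to the discount rate, that $1/\epsilon$ is polynomial in $M$, and that under each policy the fast motion can reach only a bounded number of states at which it branches. Then (1.1) is $M^{1+o(1)}\log(1/\delta)$. If one partition into small fast blocks served all policies, a similar bound would follow by solving the blocks exactly inside value iteration. Here the fast transitions of different policies may together connect the whole state space, so there may be no blocks to aggregate.

We compare (1.1) with earlier bounds for $N$ states and $A$ state-action pairs, omitting logarithms. A single policy can be evaluated in almost linear time [1]. For optimization, value iteration costs $MH$, and variance reduction gives $M+AH^2$ [12]. Interior point methods give $M\sqrt N+N^{2.5}$ [13] and $AN+N^{2.5}$ [4]. Recent work reduces exact optimization to approximate optimization and policy evaluation [9]. For deterministic models there is an $O(AN)$ algorithm [14], and generalized flow methods give $M+N^{1.5}$ [11]. None of these optimization bounds is almost linear for a sparse model with $H\ge N$.

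Our method views an occupation measure as a network flow that must split in prescribed proportions. We keep conservation of flow exact and allow relative errors of order $1/\kappa$ in the proportions, up to logarithms. The errors are controlled by a nonconvex potential. The main observation is that an approximate stationary point of this potential yields an *exact* subsolution of the original Bellman equation, and this subsolution removes a fixed fraction of the error.

Several ingredients come from earlier work. Descent along minimum-ratio cycles with a power barrier is due to Chen et al. [7], and we use the data structure of [6] and the shortest path algorithm of [3] as subroutines. Lemma 3.2 is the standard total variance argument; see, for example, [2]. Relaxing the random dynamics to obtain lower bounds is the theme of information relaxation [5].

Section 2 fixes the notation. Section 3 defines and bounds the condition number. Section 4 introduces the flow model, and section 5 gives the algorithm and its complexity. Section 6 discusses limitations.

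## 2. Multiscale Markov decision processes.

### 2.1. Markov decision processes.

The state space $\mathcal X$ has $N\ge2$ elements. State $i$ has a finite nonempty action set $\mathcal A_i$, and these sets are taken to be disjoint. An action $a\in\mathcal A_i$ has running cost $G_a\ge0$ and jump rates $q_{ij}(a)\ge0$ for $j\ne i$. We put $q_{ii}(a)=-\sum_{j\ne i}q_{ij}(a)$. The size $M$ is the number of actions plus the number of positive rates. With discount rate $\rho>0$, the horizon is

$$H=1+\max_{i,a}|q_{ii}(a)|/\rho .$$

By rescaling time and cost, we assume throughout that $\rho=1$ and $0\le G_a\le1$.

A *policy* $u$ selects one action in each state. Its generator is $Q(u)$, and its resolvent

$$R(u)=(I-Q(u))^{-1}$$

is a stochastic matrix with diagonal entries at least $1/H$. Its cost is $J^u=R(u)G_u$. The value function $v^\star$ is the componentwise minimum of the $J^u$, and one policy attains it in all components. We interpret discounting as killing at rate one. Thus $(R(u)g)(i)$ is the expected integral of $g$ over the lifetime of the process started at $i$.

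A multiscale model has

$$Q(u)=\frac1\epsilon\hat Q(u)+W(u), \tag{2.1}$$

where $\hat Q(u)$ and $W(u)$ are generators. We write $w=\max_{i,u}|W_{ii}(u)|$ and call $H_0=1+w$ the *slow horizon*. It bounds the horizon of the aggregate model in [10]. We do not require $\hat Q(u)$ to be block diagonal, and it may contain further timescales. The decomposition (2.1) is used only to bound $\kappa$.

We count operations on real numbers, including comparison, rounding, $\exp$, and $\ln$. The symbol $(MH)^{o(1)}$ denotes a factor that is $O((MH)^c)$ for every fixed $c>0$.

### 2.2. The correction problem.

Given costs $s=(s_a)$, a vector $z$ is a *subsolution for $s$* if

$$s_a+\sum_{j\ne i}q_{ij}(a)\,[z(j)-z(i)]-z(i)\ge0\qquad\text{for all } i\in\mathcal X,\ a\in\mathcal A_i. \tag{2.2}$$

The left side is the *slack* of $a$. A subsolution is at most $R(u)s_u$ for every $u$. The componentwise maximum of two subsolutions is a subsolution, and $0$ is a subsolution when $s\ge0$.

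**Lemma 2.1.** *Let $v$ be a subsolution for $G$, with slacks $s$. Let $u$ select an action of least slack in each state, and put $r=\max_i s_{u(i)}$. Then $v^\star-v$ is the value function for the costs $s$, and*

$$v\le v^\star\le J^u\le v+r,\qquad \|v^\star-v\|_1\ge r/H .$$

*If $z$ is a subsolution for $s$, then $v+z$ is a subsolution for $G$.*

*Proof.* Every policy $u'$ satisfies $J^{u'}-v=R(u')s_{u'}$. This identifies $v^\star-v$. The inequalities follow because $R(u')$ is stochastic with diagonal at least $1/H$. The last assertion follows from (2.2). □

When $r>0$, we divide the slacks by $r$. The resulting value function $z^\star=(v^\star-v)/r$ lies in $[0,1]$. We then replace each cost larger than $H$ by $H$. The vector $z^\star$ still satisfies (2.2), so it remains the value function. A subsolution for the truncated costs is also one for the untruncated costs. We call the result the *correction problem*. It satisfies

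$$0\le s_a\le H,\qquad \max_i\min_{a\in\mathcal A_i}s_a=1,\qquad \Gamma:=\|z^\star\|_1\ge 1/H. \tag{2.3}$$

## 3. Conditioning of multiscale Markov decision processes.

### 3.1. The entrywise condition number.

Fix a policy, and write $Q$ and $R$ for its generator and resolvent. For any generator $F$, define

$$(D_Fv)(i)=\sum_{j\ne i}F_{ij}\,|v(j)-v(i)|,\qquad D=D_Q .$$

Let $v=Rg$. Replace each off-diagonal rate $q_{ij}$ by $q_{ij}(1+t\chi_{ij})$, where $|\chi_{ij}|\le1$, and adjust the diagonal so that the rows sum to zero. The derivative of $v$ at $t=0$ is $R$ applied to the vector with entries $\sum_jq_{ij}\chi_{ij}[v(j)-v(i)]$. Its componentwise maximum over $\chi$ is exactly $RDv$.

**Definition 3.1.** The entrywise condition numbers of a policy and of the model are

$$\kappa(u)=\sup_{g\ge0,\ g\neq0}\frac{\|RD(Rg)\|_\infty}{\|Rg\|_\infty},\qquad \kappa=1+\max_u\kappa(u).$$

The quantity $(RDv)(i)$ is the expected sum of the absolute increments of $v$ over all jumps before killing, for the process started at $i$.

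### 3.2. Bounds on the condition number.

In this subsection $v=Rg$, with $g\ge0$ and $\|v\|_\infty=1$. Put $\varphi(x)=2x-x^2$ and $\psi=(I-Q)\varphi(v)$. Direct expansion gives

$$\psi(i)=2(1-v(i))g(i)+v(i)^2+\sum_{j\ne i}q_{ij}[v(j)-v(i)]^2\ge0,\qquad R\psi=\varphi(v)\le1. \tag{3.1}$$

**Lemma 3.2.** *We have $\kappa(u)^2\le\max_i|q_{ii}(u)|\le H-1$. Under (2.1), we also have $RD_Wv\le\sqrt w$.*

*Proof.* By (3.1) and the Cauchy–Schwarz inequality, $D_Wv\le\sqrt{w\psi}$. Since $R$ is stochastic, $R\sqrt\psi\le\sqrt{R\psi}\le1$. This proves the second assertion. The same argument with $Q$ in place of $W$ proves the first. □

The next bound shows that repeated visits do not worsen the conditioning.

**Lemma 3.3.** *Suppose that under $u$, from every initial state, the expected number of distinct states visited before killing is at most $\nu$. Then $\kappa(u)\le2\nu$.*

*Proof.* Let $h_j(i)=R_{ij}/R_{jj}$ be the probability of visiting $j$ from $i$. Since $g\ge0$, we have $v(l)\ge h_j(l)v(j)$. Hence

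$$\sum_{l\ne j}q_{jl}[v(j)-v(l)]^+\le v(j)\sum_{l\ne j}q_{jl}(1-h_j(l))=v(j)\Big(\frac1{R_{jj}}-1\Big).$$

The corresponding sum of upward increments exceeds the left side by $(Qv)(j)\le v(j)$. Therefore $(Dv)(j)\le2/R_{jj}$, and $(RDv)(i)\le2\sum_jh_j(i)\le2\nu$. □

We now turn to (2.1). A state is *branching* under $u$ if its row of $\hat Q(u)$ has at least two positive entries.

**Theorem 3.4.** *Let $Q(u)$ have the form (2.1).*

(a) *Suppose that from each state at most $n$ branching states, including that state, can be reached along transitions of $\hat Q(u)$. Then*
$$\kappa(u)\le3+2(n+1)\sqrt{H_0}.$$

(b) *Suppose that $\hat Q(u)$ is block diagonal with exit rates at most one. Suppose also that, for some $\tau\ge1$, any two rows of $e^{\tau\hat Q(u)}$ in the same block are within total variation distance $1/2$. Then*
$$\kappa(u)=O\big(\tau\sqrt{H_0}\,\log(2H)\big).$$

*Proof.* Put $F=\hat Q(u)/\epsilon$.

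(a) Label each jump fast or slow according to whether $F$ or $W$ produces it. Along a trajectory, the total increase of $v$ before killing exceeds its total decrease by at most one. It therefore suffices to bound the expected decrease.

A nonbranching state has at most one fast successor, and $-Fv=g-v+Wv$. The rate of decrease through fast jumps at such a state $j$ is thus at most $g(j)+\sum_{l\neq j}W_{jl}[v(l)-v(j)]^+$. These jumps and all slow jumps together contribute an expected decrease of at most

$$R(g+D_Wv)\le1+\sqrt w .$$

For the remaining jumps, cut the lifetime into *sojourns* at the slow jumps. The expected number of sojourns is at most $H_0$. For each sojourn, let $V$ be the value of $v$ immediately after it ends, with $V=0$ if it ends by killing.

Fix a branching state $j$. Start the process at $l\ne j$, and stop it when it reaches $j$ or the sojourn ends. Since $g\ge0$, Dynkin's formula gives

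$$[v(j)-v(l)]^+\le\mathbb E_l\big[\,|v(j)-V|\,;\ j\text{ is not visited in the rest of the sojourn}\big].$$

Within a sojourn, at most one fast jump out of $j$ is followed by no return to $j$. By the Markov property, the expected decrease through fast jumps from branching states is therefore at most

$$Z=\mathbb E\sum|v(j)-V| .$$

The sum is over pairs consisting of a sojourn and a branching state $j$ visited in it. The expected number of pairs is at most $nH_0$.

We have $v(j)\ge\mathbb E_jV$ and $\varphi'(v(j))\ge0$. Expanding $\varphi$ about $v(j)$ gives

$$\mathbb E_j(v(j)-V)^2\le\varphi(v(j))-\mathbb E_j\varphi(V).$$

The right side is the expected integral of $\psi$ over the rest of the sojourn. Apply this inequality at the first visit to $j$ in each sojourn. Each instant belongs to at most $n$ of the resulting integrals, so (3.1) gives $\mathbb E\sum(v(j)-V)^2\le n$. By the Cauchy–Schwarz inequality, $Z\le n\sqrt{H_0}$. Hence $RDv\le1+2(1+\sqrt w+n\sqrt{H_0})$, which proves (a).

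(b) Let $L=\lceil\log_2(2H)\rceil$ and $T=\epsilon\tau L$. If $H_0T>1$, all exit rates under $u$ are at most $w+1/\epsilon\le2H_0\tau L$, and Lemma 3.2 applies. Suppose that $H_0T\le1$, and write

$$v=e^{TF}v+\int_0^Te^{tF}h\,dt,\qquad h=-Fv=g-v+Wv .$$

The first term has oscillation at most $1/H$ on each block, so $D_F(e^{TF}v)\le1$. For any vector $x$, we have $D_Fx\le(2I/\epsilon+F)|x|$, and this matrix is nonnegative.

The entrywise inequality $F\le Q+wI$, together with $RQ=R-I$ and $Re^{tQ}\le e^tR$, gives

$$R(2I/\epsilon+F)\le(3/\epsilon)R,\qquad Re^{tF}\le e^{H_0t}R\le3R\quad(0\le t\le T).$$

Thus $RD_Fv\le1+9\tau L\,R|h|$. Lemma 3.2 gives $R|h|\le2+\sqrt w$ and $RD_Wv\le\sqrt w$. Since $D=D_F+D_W$, the result follows. □

### 3.3. Finite perturbations.

The algorithm needs a bound for finite perturbations in the $\ell_1$ norm. Put $b=\lceil\log_2N\rceil$.

**Lemma 3.5.** *Let $Q=Q(u)$, and let $\tilde Q$ be a generator such that*

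$$|\tilde q_{ij}-q_{ij}|\le\theta q_{ij}\quad(i\ne j),\qquad \theta\le\frac1{3(2b+1)\kappa}.$$

*For every $g\ge0$, the vectors $v=Rg$ and $\tilde v=(I-\tilde Q)^{-1}g$ satisfy $\|\tilde v-v\|_1\le\frac12\|v\|_1$.*

*Proof.* We first show that

$$\|RDv\|_1\le(2b+1)\kappa\|v\|_1\qquad\text{whenever }(I-Q)v\ge0. \tag{3.2}$$

Assume $v\neq0$. For $t>0$, we have $(I-Q)\min(v,t)\ge0$, and hence $RD\min(v,t)\le\kappa(u)t$.

Consider the layer $v_t=\min(v,2t)-\min(v,t)$. It vanishes until the process enters $\{v>t\}$. From $i$, this entrance has probability at most $v(i)/t$. The entering jump changes $v_t$ by at most $t$. Since $Dv_t\le D\min(v,2t)$, the expected variation afterward is at most $2t\kappa(u)$. Therefore $RDv_t\le(1+2\kappa(u))v\le2\kappa v$.

With $t_0=2^{-b}\|v\|_\infty$, we have

$$v=\min(v,t_0)+\sum_{l=0}^{b-1}v_{2^lt_0}.$$

The operator $D$ is subadditive and $Nt_0\le\|v\|_1$. This proves (3.2).

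Now put $h=(\tilde Q-Q)\tilde v$ and $Y=\|RD\tilde v\|_1$. Then $|h|\le\theta D\tilde v$ and $\tilde v=R(g+h^+)-Rh^-$. Applying (3.2) to both terms gives

$$Y\le(2b+1)\kappa\,(\|v\|_1+\theta Y).$$

Consequently $\|\tilde v-v\|_1\le\theta Y\le\frac12\|v\|_1$. □

## 4. The relaxed flow model.

Fix a correction problem (2.3) and a guess $k\ge1$ for $\kappa$. We seek a nonnegative subsolution whose sum is a fixed fraction of $\Gamma$.

### 4.1. The network.

Put $\mu=1/(8NH)$. A rate is *retained* if it is at least $\mu/N$. The other rates of any one action sum to at most $\mu$.

The network has nodes $\mathcal X\cup\{\partial\}$. An arc $e$ has a tail $e^-$, a head $e^+$, a rate $q_e$, and a cost $c_e$. There are three kinds of arcs.

- Each action $a\in\mathcal A_i$ has a *root arc* $i\to\partial$, with rate $1$ and cost $s_a$.
- Each retained rate $q_{ij}(a)$ gives an arc $i\to j$ with that rate and cost $0$. These arcs and the root arc of $a$ form the set $E_a$.
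- Each state $i$ has two *auxiliary arcs*, $i\to\partial$ and $\partial\to i$, with rate $1$ and cost $1$.

The number $m$ of arcs is at most $3M$. A *flow* is a positive vector $f$ on the arcs with net outflow one at every state. We write $y_e=f_e/q_e$, and we let $x_a$ be the flow on the root arc of $a$. An occupation measure of the model with the retained rates would have $y_e=x_a$ throughout $E_a$.

For every flow $f$ and every $z$ with $z(\partial)=0$,

$$\sum_ef_e\,[c_e+z(e^+)-z(e^-)]=c^Tf-\sum_{i\in\mathcal X}z(i). \tag{4.1}$$

Number the arcs of $E_a$ from $1$, beginning with the root. For $l\ge2$, pair arc $l$ with arc $\lfloor l/2\rfloor$, and write $e\sim e'$ for paired arcs. Each arc has at most three partners, and each arc of $E_a$ is joined to the root by at most $b$ pairs.

### 4.2. The potential.

Set

$$K=\lceil\log_2(12mH^2)\rceil,\qquad \bar B=(2K+3)m,\qquad p=\frac1{6K+9},$$

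$$\theta=\frac1{3(2b+1)k},\qquad \lambda=\frac{2b\ln(2\bar B)}\theta .$$

For paired arcs, put $\sigma_{ee'}=\lambda\ln(y_e/y_{e'})$. For $\eta>0$, define

$$B(f)=\sum_ey_e^{-p}+\sum_{\text{pairs}}\cosh\sigma_{ee'},\qquad \Phi_\eta(f)=\frac{c^Tf}\eta+B(f),$$

where each pair is counted once. We will use the derivative and the weights

$$f_e\,\partial_eB=-py_e^{-p}+\lambda\sum_{e'\sim e}\sinh\sigma_{ee'},\qquad \omega_e(f)=y_e^{-p}+\sum_{e'\sim e}\cosh\sigma_{ee'}. \tag{4.2}$$

Note that $\sum_e\omega_e\le2B$. We call $(f,\eta)$ *admissible* if $f$ is a flow, $0<\eta\le3H$, and $\Phi_\eta(f)\le\bar B$.

**Lemma 4.1.** *If $(f,\eta)$ is admissible, then $|\ln(y_e/x_a)|\le\theta/2$ for $e\in E_a$. Moreover, every arc satisfies*

$$\bar B^{-1/p}\le y_e\le8H\bar B,\qquad y_e^{-p}\ge\tfrac12 .$$

*Proof.* Each term of $B$ is at most $\bar B$. This gives the lower bound on $y_e$ and the bound $|\sigma_{ee'}|\le\ln(2\bar B)$. Summing over at most $b$ pairs proves the first assertion.

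The total auxiliary flow is at most $c^Tf\le3H\bar B$. Conservation at $\partial$ then gives $x_a\le N+3H\bar B\le4H\bar B$. Hence $y_e\le8H\bar B$. Finally, $\log_2(8H\bar B)\le K+\log_2(2K+3)\le1/p$. □

The condition number enters the analysis of a correction only through the next lemma.

**Lemma 4.2.** *If $k\ge\kappa$ and $(f,\eta)$ is admissible, then $c^Tf\ge3\Gamma/8$.*

*Proof.* Form a perturbed MDP with costs $s$ as follows. Replace each retained rate $q_e$ of action $a$ by $f_e/x_a$, and leave the other rates unchanged. By Lemma 4.1, the relative changes are at most $\theta$.

Let $\tilde z$ be the value function of this MDP. By (2.3), $0\le\tilde z\le1$. Lemma 3.5, applied to an optimal policy of the perturbed MDP, gives $\|\tilde z\|_1\ge\Gamma/2$.

Put $z=\tilde z-\mu$ on $\mathcal X$ and $z(\partial)=0$. Omitting the rates that were not retained lowers each slack of $\tilde z$ by at most $\mu$, and subtracting the constant $\mu$ raises it by $\mu$. Multiplying the resulting inequality for action $a$ by $x_a$ gives

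$$\sum_{e\in E_a}f_e\,[c_e+z(e^+)-z(e^-)]\ge0 .$$

The auxiliary terms in (4.1) are also nonnegative, because $|z|\le1$. Thus $c^Tf\ge\Gamma/2-N\mu$. The result follows from $N\mu=1/(8H)\le\Gamma/8$. □

### 4.3. From flows to subsolutions.

We call $(f,\eta)$ *stationary with multiplier $z$* if $z(\partial)=0$ and

$$\big|c_e+z(e^+)-z(e^-)+\eta\,\partial_eB(f)\big|\le\frac{p\eta}{10}\,\frac{\omega_e(f)}{f_e}\qquad\text{for every arc }e. \tag{4.3}$$

Since $B$ need not be convex, a stationary flow need not approximately minimize $\Phi_\eta$. We use a different property of $B$. Adding the same positive amount to all $y_e$ in $E_a$ moves their ratios toward one, so it lowers $B$. At a stationary flow, the sign of this derivative gives the Bellman inequality for $a$ with the *unperturbed* rates.

**Lemma 4.3.** *Let $(f,\eta)$ be admissible and stationary with multiplier $z$. For every guess $k\ge1$, the vector $(z-\mu)^+$ is a subsolution for $s$, and*

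$$\sum_{i\in\mathcal X}z(i)\ge c^Tf-\tfrac25m\eta .$$

*Proof.* Fix an action $a$, and put

$$S_a=\sum_{e\in E_a}q_e\,[c_e+z(e^+)-z(e^-)].$$

This is its slack in the model with only the retained rates. By (4.2) and (4.3),

$$\frac{S_a}\eta\ge\sum_{e\in E_a}\frac1{y_e}\Big(py_e^{-p}-\lambda\sum_{e'\sim e}\sinh\sigma_{ee'}-\frac p{10}\omega_e\Big). \tag{4.4}$$

Let $\bar y=\max_{e\in E_a}y_e$. By Lemma 4.1, $y_e\ge\bar y/2$ on $E_a$. Order each pair so that $\sigma=\sigma_{ee'}\ge0$. Its two $\sinh$ terms in (4.4) sum to

$$\lambda\sinh\sigma\Big(\frac1{y_{e'}}-\frac1{y_e}\Big)=\frac{\lambda(e^{\sigma/\lambda}-1)\sinh\sigma}{y_e}\ge\frac{\sigma\sinh\sigma}{\bar y}.$$

Write $U=\sum_{e\in E_a}y_e^{-p}$, and let $V$ be the sum of $\sigma\sinh\sigma$ over the pairs in $E_a$. There are fewer than $|E_a|\le2U$ pairs, and $\cosh\sigma\le1+\sigma\sinh\sigma$. Hence $\sum_{e\in E_a}\omega_e\le5U+2V$. Substituting in (4.4) gives

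$$\frac{\bar yS_a}\eta\ge pU+V-\frac p5(5U+2V)\ge0 .$$

On an auxiliary arc, (4.3) gives $1+z(e^+)-z(e^-)\ge0$. Thus $|z|\le1$.

It follows that $z^+$ is a subsolution of the retained model, with values in $[0,1]$. Restoring the omitted rates lowers each slack by at most $\mu$. Hence $z^+-\mu$ is a subsolution of the full model, and so is its positive part $(z-\mu)^+$.

Finally, multiply (4.3) by $f_e$ and sum over all arcs. The $\sinh$ terms cancel. By (4.1),

$$c^Tf-\sum_iz(i)\le\eta\Big(pB+\frac p{10}\cdot2B\Big)\le\frac65\,p\eta\bar B=\frac25m\eta .\qquad\square$$

## 5. The flow correction scheme.

### 5.1. Computing a stationary flow.

We use two published algorithms. The first is the Las Vegas algorithm of [3]. For a directed graph with $m$ arcs, integer weights bounded in modulus by $U$, and no negative cycle, it computes single-source shortest path distances in expected time $m\log^{O(1)}(mU)$.

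The second is the fully dynamic minimum-ratio cycle data structure of [6], with the dynamic-tree maintenance of flows used in [6, 7]. We state it in the form we need. A *circulation* is a signed vector on the arcs with net outflow zero at every node.

**Theorem 5.1** (see [6]). *For each constant $C$, there are a factor $\gamma=m^{o(1)}$, with $\gamma\ge1$, and a deterministic data structure with the following properties. It stores a directed multigraph with $m$ arcs, an arc vector $f$, lengths $\ell_e>0$, gradients $g_e$, and parameters $\xi,\beta>0$. All nonzero numbers supplied to it have modulus between $\exp(-\log^Cm)$ and $\exp(\log^Cm)$. It supports two operations.*

- *A* refresh *of arc $e$ reads $f_e$ and replaces $\ell_e$ and $g_e$ by new values.*
- *A* step *either certifies that $g^T\Delta\ge-\xi\sum_e\ell_e|\Delta_e|$ for every circulation $\Delta$, or adds to $f$ a circulation $\Delta$ satisfying*
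$$g^T\Delta=-\xi\beta/\gamma,\qquad\sum_e\ell_e|\Delta_e|\le\beta .$$
*In the latter case it returns a list containing every arc whose flow has changed by more than $\beta/\ell_e$ since its last refresh.*

*If listed arcs are refreshed before the next step, then $t$ steps and $t'$ refreshes list at most $\gamma t$ arcs in total and take time $\gamma(m+t+t')$, including initialization. The operations may depend on earlier outputs.*

To apply this theorem, we need to know how long a computed gradient remains accurate.

**Lemma 5.2.** *Let $f$ and $\bar f$ be positive vectors with $|\ln(f_e/\bar f_e)|\le d\le1/(8\lambda)$ for all $e$. Put $\ell_e=\omega_e(\bar f)/\bar f_e$. Then*

$$\tfrac23\ell_e\le\omega_e(f)/f_e\le\tfrac32\ell_e,\qquad|\partial_eB(f)-\partial_eB(\bar f)|\le5\lambda^2d\,\ell_e .$$

*Proof.* Interpolate linearly between $\ln\bar f$ and $\ln f$. Each $\sigma_{ee'}$ changes by at most $2\lambda d$. Since $\lambda\ge1$, the ratio $\omega_e/f_e$ changes by a factor of at most $e^{(2\lambda+1)d}\le e^{3/8}<3/2$. By (4.2), the derivative of $\partial_eB$ along this path has modulus at most

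$$\frac d{f_e}\Big(p(1+p)y_e^{-p}+(\lambda+2\lambda^2)\sum_{e'\sim e}\cosh\sigma_{ee'}\Big)\le3\lambda^2d\,\frac{\omega_e}{f_e}.$$

Integration proves the second assertion. □

**Lemma 5.3.** *Let $k\le4\sqrt H$, and let $(f,\eta)$ be admissible with $\eta\ge3H2^{-K}$. In $Mk^2(MH)^{o(1)}$ expected operations one can compute a flow $f'$ and a vector $z$ such that $\Phi_\eta(f')\le\Phi_\eta(f)$ and $(f',\eta)$ is stationary with multiplier $z$.*

*Proof.* We use Theorem 5.1 with

$$\xi=\frac p{40},\qquad\beta=\frac\xi{72\gamma\lambda^2}.$$

Maintain a copy $\bar f$, initially equal to $f$. Supply the lengths $\ell_e=\omega_e(\bar f)/\bar f_e$ and gradients $g_e$ within $\lambda^2\beta\ell_e$ of $\partial_e\Phi_\eta(\bar f)$. This tolerance allows the gradients to be rounded.

After each step, place the listed arcs in a queue and refresh arcs until the queue is empty. To refresh $e$, first read $f_e$. If $|f_e-\bar f_e|>2\beta\bar f_e$, set $\bar f_e=f_e$ and add the partners of $e$ to the queue. Then recompute $\ell_e$ and $g_e$. These two numbers depend only on $e$ and its partners, so all of them agree with $\bar f$ once the queue is empty.

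*Descent.* Assume inductively that all iterates so far are admissible. Each $\bar f_e$ is a past value of $f_e$, so Lemma 4.1 gives $\ell_e\ge1/(2\bar f_e)$. Before a step we therefore have

$$|f_e-\bar f_e|\le2\beta\bar f_e+\beta/\ell_e\le4\beta\bar f_e .$$

The step changes $f_e$ by at most $2\beta\bar f_e$. The whole segment from $f$ to $f+\Delta$ is thus positive, and Lemma 5.2 applies along it with $d=7\beta$. On this segment,

$$|\partial_e\Phi_\eta-g_e|\le36\lambda^2\beta\ell_e=\frac\xi{2\gamma}\ell_e . \tag{5.1}$$

The step lowers $\Phi_\eta$ by at least $\xi\beta/(2\gamma)$, which completes the induction. Since $0\le\Phi_\eta\le\bar B$, the number $t$ of successful steps satisfies

$$t\le144\,\gamma^2\lambda^2\bar B/\xi^2 .$$

*Refreshes.* Each step has $\sum_e|\Delta_e|/\bar f_e\le2\beta$. Each change of $\bar f_e$ requires an accumulated relative movement greater than $2\beta$ on that arc. There are therefore at most $t$ such changes and at most $(\gamma+3)t$ refreshes.

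*The multiplier.* Eventually a step returns the certificate. Give each arc the weight $g_e+\xi\ell_e$ and its reverse the weight $-g_e+\xi\ell_e$. The certificate says that this graph has no negative cycle. Round the weights up to integer multiples of $\xi\min_e\ell_e$, and use [3] to compute the distances $\phi$ to $\partial$. They satisfy

$$|g_e+\phi(e^+)-\phi(e^-)|\le2\xi\ell_e .$$

Inequality (5.1) also holds at the final flow $f'$. Together with Lemma 5.2, it gives

$$|\partial_e\Phi_\eta(f')+\phi(e^+)-\phi(e^-)|\le\tfrac52\xi\ell_e\le4\xi\,\omega_e(f')/f'_e .$$

This is (4.3) for $z=\eta\phi$.

*Size of the numbers.* By Lemma 4.1 and the lower bounds on $\eta$ and on the retained rates, all nonzero numbers supplied to the subroutines can be taken to have logarithms of modulus $O(\log^2(mH))$. If necessary, add disjoint dummy arcs, with length one and gradient zero, until there are at least $\exp(\sqrt{\ln H})$ arcs. Then the size condition of Theorem 5.1 holds with an absolute constant $C$. The padding and $\gamma$ both contribute factors $(MH)^{o(1)}$.

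Finally, $\lambda/k$, $1/\xi$, and $\bar B/m$ are bounded by powers of $\log(MH)$. The operation count follows. □

### 5.2. Convergence and complexity.

We start each correction from the following flow $f^0$. Put $f^0_e=q_e$ on every $E_a$. Let $d_i$ be one minus the resulting net outflow at $i$. Put $1+d_i^+$ on the auxiliary arc $i\to\partial$ and $1+d_i^-$ on $\partial\to i$. If there are $A$ actions, then $\sum_i|d_i|\le N+2HA$. Consequently

$$c^Tf^0\le3HA+3N\le3Hm,\qquad B(f^0)\le2m. \tag{5.2}$$

**Algorithm 1. The flow correction scheme.**

Start with $v=0$. For $k=1,2,4,\dots$, perform the following cycle $1+\lceil10\ln(NH/\delta)\rceil$ times.

1. Compute the slacks of $v$, the policy $u$, and the residual $r$ of Lemma 2.1. If $r\le\delta$, return $(v,u)$.
2. Form the correction problem (2.3) and its network. Set $f=f^0$.
3. For $l=0,1,\dots,K$:
   - Set $\eta=3H2^{-l}$.
   - Use Lemma 5.3 to replace $f$ by a stationary flow with multiplier $z$.
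   - If $c^Tf\ge m\eta$, leave this loop.
4. Set $v\leftarrow v+r(z-\mu)^+$.

**Theorem 5.4.** *Consider any finite discounted MDP, normalized as in section 2.1, and let $0<\delta\le1/2$. Algorithm 1 returns a vector $v$ and a deterministic stationary policy $u$ such that*

$$v\le v^\star\le J^u\le v+\delta .$$

*Its expected number of arithmetic operations is at most*

$$M\kappa^2(MH)^{o(1)}\log(1/\delta).$$

*Proof.* We first check that every call to Lemma 5.3 starts from an admissible pair. By (5.2), stage $l=0$ starts with $\Phi_\eta\le3m$. If a stage is followed by another, it ends with $c^Tf<m\eta$. After $\eta$ is halved, the cost term is less than $2m$, while $B$ is at most the previous value of the potential. By induction, stage $l$ starts with $\Phi_\eta\le(2l+3)m\le\bar B$.

By Lemmas 2.1 and 4.3, $v$ remains a subsolution for every guess $k$. It never decreases. The stopping test therefore guarantees the stated inequalities, and $\|v^\star-v\|_1\le N$ throughout.

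Now suppose that $k\ge\kappa$. Lemma 4.2 gives $c^Tf\ge3\Gamma/8\ge3/(8H)$. At $l=K$ we have $m\eta\le1/(4H)$, so step 3 always ends with $c^Tf\ge m\eta$. By Lemma 4.3,

$$\|(z-\mu)^+\|_1\ge\frac35c^Tf-N\mu\ge\frac9{40}\Gamma-\frac18\Gamma=\frac\Gamma{10}.$$

Each cycle thus multiplies $\|v^\star-v\|_1$ by at most $9/10$. After $\lceil10\ln(NH/\delta)\rceil$ cycles, this error is at most $\delta/H$. Lemma 2.1 then gives $r\le\delta$.

The algorithm therefore stops no later than the first guess $k\ge\kappa$. By Lemma 3.2, every guess used satisfies $k\le2\kappa\le4\sqrt H$, as Lemma 5.3 requires. A cycle makes at most $K+1$ calls to that lemma, and the squares of the guesses sum to $O(\kappa^2)$. Absorbing $K+1$ and $\ln(NH)$ into $(MH)^{o(1)}$ completes the proof. □

**Corollary 5.5.** *Algorithm 1 uses at most $M\,X\,(MH)^{o(1)}\log(1/\delta)$ expected operations in each of the following cases.*

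| Assumption on every deterministic stationary policy | $X$ |
|---|---|
| None | $H$ |
| From each state, at most $\nu$ distinct states are visited before killing, in expectation | $\nu^2$ |
| (2.1) holds and each state has at most one fast successor | $H_0$ |
| (2.1) holds and at most $n$ branching states are reachable from each state by fast transitions | $(n+1)^2H_0$ |
| (2.1) holds and the fast blocks mix in time $\tau$, as in Theorem 3.4(b) | $\tau^2H_0$ |

*The fast transitions and blocks may depend on the policy, and they are not supplied to the algorithm.*

*Proof.* Combine Theorem 5.4 with Lemmas 3.2 and 3.3 and Theorem 3.4. □

The fourth case contains the class studied in [10], with $n$ the block size. It does not need the irreducibility assumption made there, and it avoids the aggregate action space, whose size is exponential in $n$. The third case contains all deterministic discounted models, for which $H_0=1$.

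## 6. Discussion.

The horizon measures how slowly value iteration converges, and it grows with the separation of timescales. Theorem 5.4 shows that, up to subpolynomial factors, the work of solving an MDP can instead be bounded by its size and its sensitivity to relative errors in the rates. For the multiscale classes in Corollary 5.5, the polynomial dependence on $1/\epsilon$ disappears. This holds for the original model at its given value of $\epsilon$, with no asymptotic approximation.

The result has three limitations. First, $\kappa$ is a maximum over all deterministic stationary policies. Good conditioning of an optimal policy alone does not suffice for our proof, because Lemma 4.2 uses a policy that is optimal for a perturbed model. Second, there is no gain over value iteration when $\kappa$ is of order $\sqrt H$. Third, the data structure in Theorem 5.1 has a very large subpolynomial overhead. The result is a complexity bound, and we make no claim about practical performance.

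The square in $\kappa^2$ comes from the curvature of the penalty on the proportions, through Lemma 5.2. We do not know whether the descent can be accelerated to give a linear dependence on $\kappa$.
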